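# A Short Proof of Linear Convergence of Coordinate Descent for L2-loss Linear Support Vector Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear support vector machines (SVM) with the L2 loss can be trained by coordinate descent with Newton steps and a line search. Chang, Hsieh and Lin (2008) showed that this method converges globally at a linear rate, for any order of the coordinates. We give a simpler, self-contained proof of their theorem. It uses only strong convexity and one entrywise matrix bound on changes of the gradient. The diagonal of the matrix controls the line search, and the other entries control the interaction between coordinates. The proof also improves the iteration bound: the factor equal to the number of features disappears, and the dependence on the number of nonzero data values drops from cubic to quadratic.

**Keywords:** linear support vector machines, coordinate descent, line search, linear convergence

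## 1. Introduction

The L2-loss linear SVM (L2-SVM) is a standard classifier for large sparse data. For instances $\mathbf{x}_j\in R^n$ with labels $y_j\in\{-1,+1\}$, $j=1,\ldots,l$, and a penalty $C>0$, training amounts to minimizing

$$f(\mathbf{w})=\frac12\mathbf{w}^T\mathbf{w}+C\sum_{j=1}^l\phi(y_j\mathbf{w}^T\mathbf{x}_j),\qquad \phi(t)=\max(1-t,0)^2. \tag{1}$$

A point is called $\varepsilon$-accurate if its function value is within $\varepsilon$ of the minimum.

Chang et al. (2008) minimize (1) one variable at a time. They try a Newton step and shorten it until $f$ decreases sufficiently. Their main result (Theorem 2, extended to permuted orders in Theorem 3) has three parts. Every pass over the variables reduces the optimality gap by at least a fixed fraction, the iterates converge to the minimizer, and

$$O\left(nC^3P^6(\#\text{nz})^3\log(1/\varepsilon)\right) \tag{2}$$

passes give an $\varepsilon$-accurate point. Here #nz counts the nonzero data values and $P$ is their largest magnitude.

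Cyclic coordinate descent has since been analyzed by Beck and Tetruashvili (2013), Wang and Lin (2014), Li et al. (2018) and others. These analyses share a classical plan (Luo and Tseng, 1993): the optimality gap is bounded in terms of the step, and the step in terms of the decrease of $f$. The work lies in relating the step to the full gradient. For the present method there are two obstacles. The line search may shorten a step, and the $n$ partial derivatives are evaluated at $n$ different points.

We keep the plan and handle both obstacles with one matrix,

$$Q=I+2C\sum_{j=1}^l|\mathbf{x}_j|\,|\mathbf{x}_j|^T, \tag{3}$$

where absolute values are taken entrywise. We show that a pass from $\mathbf{w}^k$ to $\mathbf{w}^{k+1}$ satisfies, in every entry,

$$\beta\,|\nabla f(\mathbf{w}^k)|\le Q\,|\mathbf{w}^{k+1}-\mathbf{w}^k|, \tag{4}$$

where $\beta$ is the backtracking factor. The linear rate then takes one line. Two observations give (4):

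1. A step can be rejected only if it passes the minimizer along its coordinate. The derivative therefore changes sign over a rejected step, which bounds the length of that step from below. No quadratic upper bound on $f$ is needed.
2. This lower bound supplies the diagonal term in a row of (4), and the moves of the other coordinates supply the remaining terms. Each row is thus a single triangle inequality, whatever the order of the updates.

Section 2 describes the method and states the results, and Section 3 treats its online version. Section 4 compares our proof with earlier ones. Section 5 examines the sharpness of the rate, and Section 6 concludes. All proofs are in Appendix A, and none relies on a cited result.

**Notation** We write $x_{ji}$ for feature $i$ of $\mathbf{x}_j$, so $P=\max_{j,i}|x_{ji}|$. The $i$th unit vector is $\mathbf{e}_i$, and $\mathbf{1}$ is the vector of ones. Inequalities between vectors are entrywise. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the spectral norm of a matrix. We set

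$$M=1+2CP^2(\#\text{nz}).$$

## 2. Linear Convergence of Coordinate Descent

We first recall the method of Chang et al. (2008). Fix $\beta\in(0,1)$ and $\sigma\in(0,1/2)$. To update coordinate $i$ at a point $\mathbf{u}$, consider

$$D(t)=f(\mathbf{u}+t\mathbf{e}_i),\qquad D'(t)=\nabla_if(\mathbf{u}+t\mathbf{e}_i).$$

Since $D$ need not be twice differentiable, the Newton step $d$ uses a generalized second derivative (Mangasarian, 2002):

$$d=-\frac{D'(0)}{D''(0)},\qquad D''(0)=1+2C\sum_{j:\,y_j\mathbf{u}^T\mathbf{x}_j<1}x_{ji}^2. \tag{5}$$

A trial step $t$ is accepted if it passes the sufficient decrease test of Grippo and Sciandrone (1999),

$$D(t)-D(0)\le-\sigma t^2, \tag{6}$$

and is rejected otherwise. Algorithms 1 and 2 give the whole procedure. The order may change arbitrarily from one outer iteration to the next, so both the cyclic and the randomly permuted versions are included.

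---

**Algorithm 1** Coordinate descent for (1)

1. Choose any $\mathbf{w}^0$.
2. For $k=0,1,\ldots$ (outer iterations)
   - (a) Set $\mathbf{u}=\mathbf{w}^k$ and choose an ordering of $\{1,\ldots,n\}$.
   - (b) For each $i$ in that order, get $z$ from Algorithm 2 and set $\mathbf{u}\leftarrow\mathbf{u}+z\mathbf{e}_i$.
   - (c) Set $\mathbf{w}^{k+1}=\mathbf{u}$.

**Algorithm 2** The step for coordinate $i$ at $\mathbf{u}$

1. Compute $d$ by (5).
2. Return the first $z$ among $d,\beta d,\beta^2d,\ldots$ that passes (6).

---

We need two bounds involving $Q$. Its diagonal entry $Q_{ii}$ is the expression for $D''(0)$ in (5) with the sum extended to all $j$. Also, $|\mathbf{x}_j||\mathbf{x}_j|^T$ has norm $\|\mathbf{x}_j\|^2$. Hence

$$1\le D''(0)\le Q_{ii},\qquad 1\le\|Q\|\le1+2C\sum_{j=1}^l\|\mathbf{x}_j\|^2\le M. \tag{7}$$

The first theorem says that the line search never returns too short a step.

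**Theorem 1** *Algorithm 2 stops after finitely many trials, and its output satisfies*

$$\beta\,|\nabla_if(\mathbf{u})|\le Q_{ii}|z|. \tag{8}$$

Appendix A.1 gives the proof. Adding the effect of the other coordinates to (8) yields (4), and with it the main theorem.

**Theorem 2** *The function $f$ has a unique minimizer $\mathbf{w}^*$. For every starting point and every sequence of orderings, Algorithm 1 satisfies, for all $k$,*

$$f(\mathbf{w}^{k+1})-f(\mathbf{w}^*)\le(1-\mu)\left(f(\mathbf{w}^k)-f(\mathbf{w}^*)\right),\qquad \mu=\frac{2\sigma\beta^2}{\|Q\|^2}\in(0,1), \tag{9}$$

*and $\mathbf{w}^k\to\mathbf{w}^*$. If $\Delta_0=f(\mathbf{w}^0)-f(\mathbf{w}^*)$ is positive, then $\mathbf{w}^k$ is $\varepsilon$-accurate whenever*

$$k\ge\frac{\left(1+2CP^2(\#\text{nz})\right)^2}{2\sigma\beta^2}\log\frac{\Delta_0}{\varepsilon}. \tag{10}$$

Appendix A.2 gives the proof. In deriving (2), Chang et al. (2008) treat $\sigma$, $\beta$ and $\Delta_0$ as constants and drop constants added to $CP^2(\#\text{nz})$. With the same conventions, (10) is

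$$O\left(C^2P^4(\#\text{nz})^2\log(1/\varepsilon)\right).$$

If the additive constants are kept, their factor is $nM^3$ and ours is $M^2$. Theorem 2 therefore contains their Theorems 2 and 3 in full.

## 3. The Online Version

Chang et al. (2008) also consider an online method. Each of its iterations draws one index, uniformly and independently, and updates that coordinate by Algorithm 2. Only the diagonal of $Q$ matters here, so let

$$H=\max_iQ_{ii}\le1+2ClP^2.$$

**Theorem 3** *Let $\delta\in(0,1)$ and $\Delta_0>0$. The $k$th online iterate is $\varepsilon$-accurate with probability at least $1-\delta$ whenever*

$$k\ge\frac{nH^2}{2\sigma\beta^2}\log\frac{\Delta_0}{\delta\varepsilon}.$$

See Appendix A.3 for the proof. With additive constants dropped, the bound is $O(nl^2C^2P^4\log\frac1{\delta\varepsilon})$. This removes a factor $CP^2(\#\text{nz})$ from their Theorem 4.

## 4. Related Analyses

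We now review three groups of earlier proofs, noting what we take from each and what we avoid.

### 4.1 The Original Proof

Chang et al. (2008) quote a quadratic upper bound from Mangasarian (2002) and apply it to both $D$ and $f$. The first application gives a range of acceptable steps. They then bound the variation of the gradient during a pass by a triple sum in the 1-norm, convert to the 2-norm, and reach the optimality gap through $\|\mathbf{w}^k-\mathbf{w}^*\|$. The conversion costs a factor $n$, and the last step costs a factor $M$.

Theorem 1 plays the role of their inequality (43). The entrywise estimate behind $Q$ is implicit in their (45), where it is at once summed over $i$ and coarsened. Leaving it unsummed is what shortens the analysis of a pass.

### 4.2 Proofs with a Scalar Lipschitz Constant

The shortest earlier route that we know adapts the argument of Beck and Tetruashvili (2013), which is stated for gradient steps; see also Wright (2015, Section 3.6). One integrates a coordinate Lipschitz bound to get a quadratic upper bound on $D$, and deduces a lower bound on the step. One then obtains a Euclidean Lipschitz constant for $\nabla f$ and uses it to compare partial derivatives at different points. These $n$ comparisons are squared, split and summed. The proof ends with the inequality

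$$f(\mathbf{w})-f(\mathbf{w}^*)\le\tfrac12\|\nabla f(\mathbf{w})\|^2$$

of Polyak (1963), whose value for short proofs is stressed by Karimi et al. (2016). The feasible descent framework (Luo and Tseng, 1993; Wang and Lin, 2014) is similar, but uses an error bound in order to cover problems without strong convexity.

We keep Polyak's inequality. We also borrow the idea of examining the last rejected trial, which is standard for the Armijo rule (Bertsekas, 1999, Section 1.2). The quadratic upper bound and the squaring, splitting and summing are not needed, and one smoothness estimate does the work of two. Table 1 summarizes the differences.

| | Chang et al. (2008) | Scalar Lipschitz route | This paper |
|---|---|---|---|
| Smoothness estimates | three | two | one |
| Quadratic upper bounds among them | for $D$ and $f$ | for $D$ | none |
| From coordinates to the full gradient | triple sum, changes of norm | square, split and sum | triangle inequality |
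| From the gradient to the gap | via $\mathbf{w}^k-\mathbf{w}^*$ | direct | direct |
| Resulting bound on $1/\mu$ | $O(nM^3)$ | $O(nM^2)$ | $O(M^2)$ |

Table 1: Three ways to prove linear convergence of Algorithm 1, with $\sigma$ and $\beta$ fixed.

### 4.3 Proofs with Matrices

The closest relative of (4) that we know is in Li et al. (2018, Lemma 5); see also Sun and Hong (2015). There the gradient is written as a triangular matrix times a scaled step vector. The matrix is assembled from Hessian rows at mean-value points, and its norm is then estimated. That argument assumes fixed step sizes and a twice differentiable objective, and neither holds here. Triangular matrices also drive the analyses of quadratic problems by Sun and Ye (2021) and Gladin and Ibodova (2026). Cai et al. (2023) use a sum of truncated matrices, one for each block.

Taking absolute values lets us use one fixed matrix, with no truncation and no reference to the order. The price is that cancellation between features is ignored. Lipschitz conditions given by a nonnegative matrix are themselves classical (Ortega and Rheinboldt, 1970), and the entries of $Q$ are pairwise Lipschitz constants in the sense of Cheung et al. (2018). Our contribution is to combine such a bound with the sign argument for the line search, so that (4) follows directly.

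For uniformly random permutations and fixed steps, Li and Sun (2026) obtain a better rate in expectation. Theorem 2 concerns a different guarantee, which holds for every ordering and allows the line search.

## 5. A Worst-case Example

The short proof does not lose the order of the worst-case decrease in one outer iteration. The following example has a Hessian with equal off-diagonal entries, a family that Sun and Ye (2021) used for their lower bounds.

**Theorem 4** *Let $n\ge2$, $l=1$, $\mathbf{x}_1=\mathbf{1}$, $y_1=1$ and $C=1/2$, so that $\|Q\|=M=n+1$. There is a point $\mathbf{w}^0\ne\mathbf{w}^*$ from which Algorithm 1, with the order $1,\ldots,n$, gives*

$$f(\mathbf{w}^0)-f(\mathbf{w}^1)\le\frac{72}{M^2}\left(f(\mathbf{w}^0)-f(\mathbf{w}^*)\right).$$

The calculation is in Appendix A.4. Thus the exponent of $\|Q\|$ in (9) cannot be lowered. The example concerns a single outer iteration, and we do not claim a matching lower bound for (10).

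## 6. Discussion and Conclusions

### 6.1 Logistic Regression

The proofs of Theorems 1–3 use little about the loss. They require that $\phi$ be nonnegative and convex with a Lipschitz derivative, and that $0<D''(0)\le Q_{ii}$. The logistic loss $\phi(t)=\log(1+e^{-t})$ has $0<\phi''\le1/4$. The three theorems therefore hold for it with the ordinary Newton step, after $2C$ is replaced by $C/4$ in $Q$ and in the bounds. This covers the variant tested by Chang et al. (2008, Section 6.2).

### 6.2 Conclusions

Linear convergence of coordinate descent for L2-SVM reduces to the entrywise inequality (4). Its diagonal part comes from a change of sign, and its off-diagonal part from the triangle inequality. The resulting proof treats all orderings at once and gives a smaller iteration bound than the original.

## Appendix A. Proofs

We use two properties of $f$, valid for all $\mathbf{u},\mathbf{v}\in R^n$. First, the loss term in (1) is convex and differentiable, so it lies above its tangent planes. Expanding the regularizer exactly gives

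$$f(\mathbf{v})\ge f(\mathbf{u})+\nabla f(\mathbf{u})^T(\mathbf{v}-\mathbf{u})+\tfrac12\|\mathbf{v}-\mathbf{u}\|^2. \tag{11}$$

Second, $\nabla f(\mathbf{w})=\mathbf{w}+C\sum_j\phi'(y_j\mathbf{w}^T\mathbf{x}_j)y_j\mathbf{x}_j$, and $\phi'(t)=-2\max(1-t,0)$ is 2-Lipschitz. Therefore

$$|\nabla f(\mathbf{v})-\nabla f(\mathbf{u})|\le|\mathbf{v}-\mathbf{u}|+2C\sum_{j=1}^l|\mathbf{x}_j|\,\left|\mathbf{x}_j^T(\mathbf{v}-\mathbf{u})\right|\le Q\,|\mathbf{v}-\mathbf{u}|. \tag{12}$$

As $f$ is continuous and $f(\mathbf{w})\ge\frac12\|\mathbf{w}\|^2$, it has a minimizer $\mathbf{w}^*$, at which the gradient vanishes. For every $\mathbf{w}$,

$$\tfrac12\|\mathbf{w}-\mathbf{w}^*\|^2\le f(\mathbf{w})-f(\mathbf{w}^*)\le\tfrac12\|\nabla f(\mathbf{w})\|^2. \tag{13}$$

The left inequality is (11) with $(\mathbf{u},\mathbf{v})=(\mathbf{w}^*,\mathbf{w})$, and it shows that $\mathbf{w}^*$ is unique. The right one is (11) with $(\mathbf{u},\mathbf{v})=(\mathbf{w},\mathbf{w}^*)$, combined with $\mathbf{a}^T\mathbf{b}+\frac12\|\mathbf{b}\|^2\ge-\frac12\|\mathbf{a}\|^2$.

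### A.1 Proof of Theorem 1

**Proof** If $D'(0)=0$, then $z=0$ is accepted and (8) holds. Suppose $D'(0)\ne0$. We claim that

$$|D'(0)|\le Q_{ii}|t|\quad\text{if $t$ is the first trial or a rejected trial.} \tag{14}$$

For the first trial, $|D'(0)|=D''(0)|d|\le Q_{ii}|d|$. For a rejected trial, apply (11) from $\mathbf{u}+t\mathbf{e}_i$ to $\mathbf{u}$ and use the failure of (6):

$$tD'(t)\ge D(t)-D(0)+\tfrac12t^2>\left(\tfrac12-\sigma\right)t^2>0.$$

Every trial has $tD'(0)<0$, so $D'(t)$ and $D'(0)$ have opposite signs. By (12),

$$|D'(0)|\le|D'(t)-D'(0)|\le Q_{ii}|t|,$$

which proves (14).

The trials tend to zero, so by (14) they cannot all be rejected. The output is either the first trial or $\beta$ times a rejected one. In both cases (14) gives (8). ■

### A.2 Proof of Theorem 2

**Proof** Put $\mathbf{s}=\mathbf{w}^{k+1}-\mathbf{w}^k$. Fix $i$, and let $\mathbf{u}$ be the point at which coordinate $i$ is updated. Each coordinate moves once, so this update has step $s_i$, while $u_i=w_i^k$ and $|u_q-w_q^k|\le|s_q|$ for $q\ne i$. By (12) and (8),

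$$|\nabla_if(\mathbf{w}^k)|\le|\nabla_if(\mathbf{u})|+\sum_{q\ne i}Q_{iq}|s_q|\le\frac1\beta\sum_{q=1}^nQ_{iq}|s_q|.$$

This is (4). Now apply (13), then (4), and then (6) summed over the $n$ updates:

$$f(\mathbf{w}^k)-f(\mathbf{w}^*)\le\frac12\|\nabla f(\mathbf{w}^k)\|^2\le\frac{\|Q\|^2}{2\beta^2}\|\mathbf{s}\|^2\le\frac{\|Q\|^2}{2\sigma\beta^2}\left(f(\mathbf{w}^k)-f(\mathbf{w}^{k+1})\right).$$

Rearranging gives (9), where $\mu<1$ because $2\sigma\beta^2<1\le\|Q\|$. Hence $f(\mathbf{w}^k)-f(\mathbf{w}^*)\le e^{-\mu k}\Delta_0$. The bound (10) follows from $\|Q\|\le M$, and $\mathbf{w}^k\to\mathbf{w}^*$ follows from (13). ■

The proof of the main theorem is now complete. The next two subsections concern only Sections 3 and 5.

### A.3 Proof of Theorem 3

**Proof** We average over the chosen index, as in Chang et al. (2008) and Karimi et al. (2016). By (6), (8) and (13),

$$E\left[f(\mathbf{w}^k)-f(\mathbf{w}^{k+1})\mid\mathbf{w}^k\right]\ge\frac{\sigma\beta^2}{nH^2}\|\nabla f(\mathbf{w}^k)\|^2\ge\frac{2\sigma\beta^2}{nH^2}\left(f(\mathbf{w}^k)-f(\mathbf{w}^*)\right).$$

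The expected gap after $k$ iterations is therefore at most $\Delta_0\exp(-2\sigma\beta^2k/(nH^2))$. For the stated $k$ this is at most $\delta\varepsilon$, and Markov's inequality finishes the proof. ■

### A.4 Proof of Theorem 4

**Proof** On the open half-space $\mathbf{1}^T\mathbf{w}<1$, the function $f$ is quadratic with gradient $Q\mathbf{w}-\mathbf{1}$, where $Q=I+\mathbf{1}\mathbf{1}^T$. The gradient vanishes at $\mathbf{w}^*=\mathbf{1}/(n+1)$, which lies in this half-space. Set

$$\mathbf{g}=[2,3,\ldots,n+1]^T,\qquad \mathbf{w}^0=\mathbf{w}^*-\eta Q^{-1}\mathbf{g}.$$

Take $\eta>0$ so small that all points $\mathbf{w}^0+\eta(\mathbf{e}_1+\cdots+\mathbf{e}_i)$, $0\le i\le n$, lie in the half-space.

If the first $i-1$ steps equal $\eta$, then at coordinate $i$ we have $D'(0)=-\eta(i+1)+\eta(i-1)=-2\eta$ and $D''(0)=2$. The Newton step is again $\eta$. It lowers $f$ by $\eta^2$, so it is accepted. By induction, $f(\mathbf{w}^0)-f(\mathbf{w}^1)=n\eta^2$.

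Since $Q^{-1}=I-\mathbf{1}\mathbf{1}^T/(n+1)$,

$$f(\mathbf{w}^0)-f(\mathbf{w}^*)=\frac{\eta^2}2\mathbf{g}^TQ^{-1}\mathbf{g}\ge\frac{\eta^2}2\left(\|\mathbf{g}\|^2-\frac{(\mathbf{1}^T\mathbf{g})^2}n\right)=\frac{\eta^2n(n^2-1)}{24}.$$

The ratio of the decrease to the gap is at most $24/(n^2-1)$, which is at most $72/(n+1)^2$ for $n\ge2$. ■

## References

Amir Beck and Luba Tetruashvili. On the convergence of block coordinate descent type methods. *SIAM Journal on Optimization*, 23(4):2037–2060, 2013.

Dimitri P. Bertsekas. *Nonlinear Programming*. Athena Scientific, second edition, 1999.

Xufeng Cai, Chaobing Song, Stephen J. Wright, and Jelena Diakonikolas. Cyclic block coordinate descent with variance reduction for composite nonconvex optimization. In *Proceedings of the 40th International Conference on Machine Learning*, 2023. arXiv:2212.05088.

Kai-Wei Chang, Cho-Jui Hsieh, and Chih-Jen Lin. Coordinate descent method for large-scale L2-loss linear support vector machines. *Journal of Machine Learning Research*, 9:1369–1398, 2008.

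Yun Kuen Cheung, Richard Cole, and Yixin Tao. Fully asynchronous stochastic coordinate descent: A tight lower bound on the parallelism achieving linear speedup. arXiv:1811.03254, 2018.

Egor Gladin and Eva Ibodova. Boundary geometry and global rates of cyclic coordinate descent for SVM duals. arXiv:2609.39240, 2026.

Luigi Grippo and Marco Sciandrone. Globally convergent block-coordinate techniques for unconstrained optimization. *Optimization Methods and Software*, 10:587–637, 1999.

Hamed Karimi, Julie Nutini, and Mark Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak-Łojasiewicz condition. In *Proceedings of ECML PKDD*, 2016. arXiv:1608.04636.

Xiao Li and Ruoyu Sun. Tight complexity of randomly permuted coordinate descent. arXiv:2612.09654, 2026.

Xingguo Li, Tuo Zhao, Raman Arora, Han Liu, and Mingyi Hong. On faster convergence of cyclic block coordinate descent-type methods for strongly convex minimization. *Journal of Machine Learning Research*, 18(184):1–24, 2018.

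Zhi-Quan Luo and Paul Tseng. Error bounds and convergence analysis of feasible descent methods: A general approach. *Annals of Operations Research*, 46:157–178, 1993.

Olvi L. Mangasarian. A finite Newton method for classification. *Optimization Methods and Software*, 17(5):913–929, 2002.

James M. Ortega and Werner C. Rheinboldt. *Iterative Solution of Nonlinear Equations in Several Variables*. Academic Press, 1970.

Boris T. Polyak. Gradient methods for the minimisation of functionals. *USSR Computational Mathematics and Mathematical Physics*, 3(4):864–878, 1963.

Ruoyu Sun and Mingyi Hong. Improved iteration complexity bounds of cyclic block coordinate descent for convex problems. In *Advances in Neural Information Processing Systems 28*, 2015.

Ruoyu Sun and Yinyu Ye. Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version. *Mathematical Programming*, 185:487–520, 2021.

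Po-Wei Wang and Chih-Jen Lin. Iteration complexity of feasible descent methods for convex optimization. *Journal of Machine Learning Research*, 15:1523–1548, 2014.

Stephen J. Wright. Coordinate descent algorithms. *Mathematical Programming*, 151:3–34, 2015.
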